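# WHEN DO KNOWN COUNTS MAKE REORDERING PAY? A SQUARE-ROOT LAW FOR MODEL COMPARISON UNDER QUOTAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator may know how many positive labels a group of cases contains before knowing which cases carry them. Such quotas couple the labels, so one judgment can make another unnecessary. We determine how much this lets an adaptive policy save over a fixed labeling order when certifying an additive comparison with binary labels and unit costs. For $q$ nested quotas, the supremum of the worst-case fixed-to-adaptive ratio is exactly $2q+1$. For $q$ arbitrary quotas it is exactly $2^{q+1}-1$. One explicit order meets both bounds. Our main result is that the nested ratio saturates: for any number of nested quotas, a verdict that can be certified adaptively with $D$ labels is determined by a fixed set of at most $80D^2$ labels. The largest ratio on $n$ cases is therefore $\Theta(\min\{q+1,\sqrt n\})$, and order $\sqrt n$ already occurs for accuracy comparison. Nesting is essential, since two crossing families of disjoint quotas give $\Theta(n/\log n)$.

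## 1 INTRODUCTION

Two diagnostic models are to be compared on a fixed cohort. Each patient's label requires an expert review, but a registry already reports the number of positives in every ward, hospital and region. A review now says something about the unreviewed patients as well. Should the evaluator use it to decide whom to review next?

Anonymous (2027) settles two extremes. If every combination of labels is feasible, a fixed order with early stopping is minimax-optimal. If arbitrary combinations can be excluded, fixed orders can lose a factor $\Theta(n/\log n)$. That paper names known counts as a natural source of coupling and leaves their effect open. We ask where they fall between the extremes, and what decides it.

With few quotas, the answer is decided by the regions of their Venn diagram. The heaviest and the lightest cases of each region can each absorb one adaptive budget, and the cases between them are never needed.

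With many nested quotas, the adaptive budget itself becomes the limit. A policy that resolves one carefully chosen close call with $D$ labels must, in doing so, force almost every other relevant group to an extreme count. Those few labels can release only $O(D)$ units of count when their values change, and each unit accounts for $O(D)$ labels in a fixed order.

**Relation to classical results.** We use flow decomposition on a tree and elementary matroid connectivity (Schrijver, 2003; Oxley, 2011). Lemma 2 is a version of the usual adversary for read-once threshold formulas and is related to Tutte's (1966) deletion–contraction theorem. Trading a pivotal case for a heavier one is the desirability argument of Isbell (1958). Choosing a narrowest witness is borrowed from Anonymous (2027), although here it must be chosen among pairs that are close in the quota tree.

Our contributions are:

- **The exact value of a given set of quotas.** If the quota sets cut out $r$ regions, the supremum ratio is $2r+1$, whatever their intersection pattern (Theorem 1).
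- **A quadratic bound for all nested quotas.** We prove $\mathrm{OPT}_{\rm fix}\le80\,\mathrm{OPT}_{\rm ad}^2$, independently of the number of quotas, their depth and the weights (Theorem 2). To our knowledge, the best previous bound in terms of $\mathrm{OPT}_{\rm ad}$ was the exponential one that holds on every support.
- **The boundary.** The exponent two is tight for accuracy, and the square-root law fails without nesting or without unit costs (Proposition 1).

## 2 PROBLEM SETUP AND DETERMINING SETS

**Fixed comparison.** Case $i\in[n]$ has an unknown label $y_i\in\{0,1\}$ and a known signed weight $w_i$. Up to a constant, any additive difference between two models equals $w\cdot y$. The verdict is $\lambda(y)=g(w\cdot y)$, where $g$ is nondecreasing into a totally ordered set. This includes margins and multi-tier decisions.

**Quotas.** A quota places lower and upper bounds, possibly equal, on a count $y(A)=\sum_{i\in A}y_i$. The support $\Gamma$ consists of the labelings, or *worlds*, that satisfy all quotas. A family is *nested* (laminar) if any two of its sets are disjoint or one contains the other. Cases in no quota set are *free*. The other cases form *strata*, where two cases share a stratum if they lie in the same quota sets.

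**Policy cost.** A deterministic policy reveals labels at unit cost and stops when all consistent worlds share a verdict. Let $\mathrm{OPT}_{\rm ad}$ be the least worst-case cost of a policy. Let $\mathrm{OPT}_{\rm fix}$ be the least among fixed orders with early stopping. Their ratio is the *gap*. We assume that $\lambda$ is nonconstant and write $D=\mathrm{OPT}_{\rm ad}$.

A set of cases is *determining* if worlds that agree on it share a verdict. A fixed order stops within $k$ reveals on every world exactly when its first $k$ cases are determining. Thus $\mathrm{OPT}_{\rm fix}$ is the least size of a determining set (Anonymous, 2027, Lemma 3).

A *move* either flips one label or is a *swap* $j\to i$, which turns $j$ off and $i$ on.

**Lemma 1 (Decomposition into moves).** *Fix a nested family containing $[n]$, and labelings $x,y$. The cases where they differ can be partitioned into moves so that, for each set $A$ in the family, all moves that change its count do so in the same direction. Hence applying any subset of these moves to $x$ keeps every count between $x(A)$ and $y(A)$.*

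*Proof.* Process the sets in order of increasing size. Within each, pair unpaired cases that turn on with unpaired cases that turn off, until one kind is exhausted. Cases never paired become single flips. A move changes the count of $A$ only through a case left unpaired just after $A$ was processed, and these cases all have the same direction. □

Call a move between two worlds *pivotal* if it changes the verdict. By Lemma 1, under nested quotas a set is determining exactly when it meets every pivotal move.

## 3 MINIMAX ACQUISITION UNDER QUOTAS AND ITS BOUNDARY

### 3.1 FEW QUOTAS: TWO LISTS PER STRATUM

Suppose there are $r$ strata. List each stratum twice, by nonincreasing weight and in the reverse order. List the free cases by nonincreasing $|w_i|$. The *outside-in order* takes the first entry of all $2r+1$ lists, then the second entry of each, and so on, omitting repeats. It depends neither on $g$ nor on the numerical bounds in the quotas.

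**Theorem 1 (Exact gap for every intersection pattern).** *(a) For any quotas with $r$ strata, the outside-in order stops within $(2r+1)D$ reveals. (b) For every intersection pattern with $r$ strata, the supremum of the gap is $2r+1$. In particular, it is $2q+1$ over $q$ nested quotas and $2^{q+1}-1$ over $q$ arbitrary quotas.*

*Proof of (a).* Complement free labels where necessary so that their weights are nonnegative. Call the first $D$ entries of each list its *reserves*. We show that the reserves together are determining.

Otherwise there are worlds $x^-,x^+$ that agree on all reserves and satisfy $\lambda(x^-)<\lambda(x^+)$. Call a case where they differ a *pivot*. It is *rising* if it is on in $x^+$, and *falling* otherwise. Eliminate free falling pivots by turning them on in $x^+$. Every list containing a pivot has $D$ reserves, and the two reserve sets of a stratum containing a pivot are disjoint.

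An adversary maintains the two worlds. When a non-pivot is requested, it gives the common label and removes that case from the reserves. When a rising pivot $i$ is requested, it removes the lightest remaining reserve $k$ from the heavy-first list of $i$, and acts as follows:

- If $k$ is off in both worlds, it exchanges the labels of $i$ and $k$ in $x^+$.
- If $k$ is on in both worlds, it exchanges them in $x^-$.

All quota counts are preserved, and $w_k\ge w_i$ preserves $\lambda(x^-)<\lambda(x^+)$. Now $i$ has a common label, which is the answer. The new rising pivot $k$ is no heavier than any remaining reserve of its list. Falling pivots are handled symmetrically with the light-first list.

Each request uses at most one reserve from a list. After any $D$ requests, two worlds with different verdicts therefore remain consistent, contradicting the definition of $D$. □

Part (b) is proved in Appendix B. The case $r=0$ recovers the binary, unit-cost form of the equality in Anonymous (2027).

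### 3.2 MANY NESTED QUOTAS: A QUADRATIC BOUND

**Normal form.** Throughout this subsection the quotas are nested. We may assume that the total count is fixed. To arrange this, add $n$ dummy cases of weight zero and require exactly $n$ positives overall. This does not increase $\mathrm{OPT}_{\rm ad}$. It also does not decrease $\mathrm{OPT}_{\rm fix}$: a new determining set of size below $n$ misses a dummy, and every old pivotal move extends to a pivotal swap using at most that dummy in addition.

Extend the quota sets to a rooted binary tree whose leaves are the cases, and identify each node with its set of leaves. Let $\ell_v,u_v$ be the minimum and maximum of $y(v)$ on $\Gamma$. Whenever a non-root node has $\ell_v=u_v$, detach its subtree and remove its cases from its former ancestors. We obtain a binary forest whose bounds define $\Gamma$, with $\ell_v=u_v$ exactly at the roots. If $v$ has children $v',v''$, then

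$$\ell_v\ge\ell_{v'}+\ell_{v''},\qquad u_v\le u_{v'}+u_{v''}.\tag{1}$$

Every move between worlds is now a swap within one tree. The swap $j\to i$ sends a unit along the tree path from $j$ to $i$. It lowers the count of each node it leaves upward and raises the count of each node it enters downward.

A labeling of $v$ is *admissible* if it obeys the bounds at $v$ and below. In any world, the labels of $v$ can be replaced by an admissible labeling with the same count.

**Lemma 2 (A count can be hidden until the last label).** *Let $\ell_v\le c<u_v$. An adversary can answer any $|v|-1$ requests in $v$ so that both completions are admissible, with counts $c$ and $c+1$.*

*Proof.* This is immediate for a leaf. Otherwise, (1) gives integers $\ell_{v'}\le c'<u_{v'}$ and $\ell_{v''}\le c''<u_{v''}$ with $c\in\{c'+c'',c'+c''+1\}$. Play the inductive strategies in the children. Exactly one child is exhausted. Give it its lower count if $c=c'+c''$, and its higher count otherwise. □

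**Blocks and pieces.** A pair of cases is *pivotal* if some swap between them is pivotal. A set is *inert* if it contains no pivotal pair. An inert tree does not affect the verdict, so we discard it. The maximal inert nodes, called *blocks*, then partition the cases, and none is a root.

The nodes that have a block as a child form disjoint downward paths. Along each maximal such path, list the attached blocks from top to bottom, ordering sibling blocks arbitrarily. Call this list a *chain*. Cut each chain greedily into maximal runs with inert union, called *pieces*. The union of two consecutive pieces is never inert.

By Lemma 1, the verdict depends only on the vector of block counts. Let $Z$ be the set of feasible count vectors, and regard $\lambda$ as a function on $Z$. Choose a representative case in each block. Order the blocks by representative weight, breaking ties arbitrarily, and write $\succeq$ for this order. Whenever $z+e_I,z+e_J\in Z$,

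$$I\succeq J\ \Longrightarrow\ \lambda(z+e_I)\ge\lambda(z+e_J),\quad\text{with equality if $I,J$ share a piece.}\tag{2}$$

Indeed, Lemma 2 with the representatives requested last realizes these vectors by worlds that differ only in a swap of the representatives.

**Lemma 3 (Few blocks can leave their extremes).** *There are at most $16D$ exceptional pieces such that the blocks outside them split into low and high blocks with the following property. For every $z\in Z$, at most $2D+2$ low blocks have $z_Q>\ell_Q$, and at most $2D+2$ high blocks have $z_Q<u_Q$.*

This is the main structural step, and its proof is in Appendix A.

Give low blocks the sign $s_Q=+1$ and high blocks the sign $s_Q=-1$. Such a block is *available* at an integer vector $h$ if $\ell_Q\le h_Q\le u_Q$ and $h+s_Qe_Q\in Z$. Since the total is fixed, blocks available at the same $h$ have the same sign.

Call $Q$ *scarce from above* if, at some $h$ where it is available, the available blocks $\succeq Q$ contain at most $D$ cases in total. Define *scarce from below* with $\preceq$.

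**Lemma 4 (Few cases are scarce).** *The scarce blocks contain at most $4D(2D+2)$ cases.*

*Proof.* The four combinations of sign and direction are symmetric, so consider low blocks that are scarce from above. Choose the least one, $Q_1$, with witness $h^1$. Discard all blocks $\succeq Q_1$ available at $h^1$, and repeat. Each round discards at most $D$ cases. The chosen blocks $Q_1\prec\dots\prec Q_t$ satisfy $h^a+e_{Q_b}\notin Z$ for $b>a$.

We build a feasible vector in which every chosen block exceeds its lower bound. Suppose $z\in Z$ achieves this for $Q_{a+1},\dots,Q_t$ but not for $Q_a$. Apply Lemma 1 to worlds with counts $z$ and $h^a+e_{Q_a}$. Some swap enters $Q_a$ from another block $Q$. Applying that swap alone, or all the others, gives

$$z-e_Q+e_{Q_a}\in Z,\qquad h^a+e_Q\in Z.$$

The second relation shows that $Q\ne Q_b$ for all $b>a$. The first vector therefore continues the downward induction. Lemma 3 now gives $t\le2D+2$. □

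**Theorem 2 (Quadratic bound).** *Under any nested quotas, $\mathrm{OPT}_{\rm fix}\le80\,\mathrm{OPT}_{\rm ad}^2$.*

*Proof.* Let $T$ contain the cases of all scarce blocks. From each end of each exceptional piece, add the longest run of blocks containing at most $2D$ cases. Then

$$|T|\le4D(2D+2)+16D\cdot4D\le80D^2.$$

Suppose a pivotal swap avoids $T$. It yields a *pivotal triple* $(z;I,J)$, meaning that $z+e_I,z+e_J\in Z$ and $\lambda(z+e_I)>\lambda(z+e_J)$, with both blocks outside $T$. In any pivotal triple, (2) shows that $I\succ J$ and that the blocks lie in different pieces.

Call $K$ a *substitute* for $I$ with sign $+1$ if $(z;K,J)$ is pivotal. Call it a substitute with sign $-1$ if $(z+e_I-e_K;K,J)$ is pivotal. A block is its own substitute with either sign. Substitutes for $J$ are defined analogously. We find substitutes of one sign containing more than $D$ cases.

*Low and high blocks.* If $I$ is low, it is available at $h=z$. If it is high, it is available at $h=z+e_I+e_J$. By (2), every $K\succeq I$ available at $h$ is a substitute with sign $s_K=s_I$. These blocks contain more than $D$ cases because $I$ is not scarce. The same holds for $J$, using $K\preceq J$. This argument applies to every pivotal triple containing the block.

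*Exceptional pieces.* Suppose $I$ lies in an exceptional piece $P$. The tree path from $J$ to $I$ visits the parents of all blocks of $P$ before $I$, or of all those after $I$. Together with $I$, these blocks contain more than $2D$ cases. Let $K\ne I$ be one of them. At least one of the following applies.

- If $z_K<u_K$, start from $z+e_J$, send a unit from $J$ along the path, and divert it into $K$. This shows that $z+e_K\in Z$.
- If $z_K>\ell_K$, start from $z+e_I$ and send a unit from $K$ back along the path to $J$. This shows that $z+e_I+e_J-e_K\in Z$.

In both cases, each node above the blocks has a count that it has in $z+e_I$ or in $z+e_J$, which proves feasibility. By (2), $K$ is a substitute with sign $+1$ or $-1$, respectively. For one sign, these substitutes and $I$ contain more than $D$ cases. Assign that sign to every block of $P$.

Treat an exceptional $J$ in the same way. The argument uses only the counts in one piece and the side on which the other piece lies. Thus these substitutes remain valid after a substitution within the other piece. Give all remaining blocks arbitrary signs.

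*The adversary.* Put $\xi_Q=z_Q+1$ if $Q\in\{I,J\}$ and $s_Q=-1$, and put $\xi_Q=z_Q$ otherwise. In each block, play Lemma 2 for the counts $\xi_Q$ and $\xi_Q+s_Q$, choosing $\xi_Q$ if the block is exhausted. If $\xi_Q+s_Q$ is out of range, answer from a fixed admissible labeling with count $\xi_Q$.

After $D$ requests, the exhausted blocks contain at most $D$ cases. We can therefore replace $I$ and $J$, one at a time, by unexhausted substitutes of their assigned signs, handling exceptional pieces first. Each substitution preserves two properties of the triple's count vectors. Outside its two blocks, both vectors equal $\xi$. On each of its two blocks $Q$, they take the values $\xi_Q$ and $\xi_Q+s_Q$.

Both final vectors are consequently realized by worlds consistent with all answers. Their verdicts differ, contradicting the definition of $D$. Hence $T$ is determining. □

**Corollary 1 (Square-root law).** *With $n$ cases and at most $q$ nested quotas, the gap is at most $\min\{2q+1,9\sqrt n\}$. Its maximum is $\Theta(\min\{q+1,\sqrt n\})$.*

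*Proof.* Theorem 2 bounds the gap by $\min\{80D,n/D\}<9\sqrt n$, and Theorem 1 bounds it by $2q+1$. Appendix B, with $r$ disjoint quotas and $m=3r+1$, gives gap at least $r+\frac12$ on $(4r+2)(3r+1)$ cases. Take the largest $r\le q$ that fits and pad with free cases of weight zero. □

### 3.3 WHERE THE LAW ENDS: CROSSING QUOTAS AND UNEQUAL COSTS

**Proposition 1 (Tightness and necessity of the assumptions).** *(a) Accuracy comparison with a margin, under disjoint exact quotas, can have gap $\Omega(\sqrt n)$. (b) Under two families of exact quotas, each consisting of disjoint sets, the largest gap is $\Theta(n/\log n)$. (c) With unequal positive costs, disjoint exact quotas can have gap $\Omega(n)$.*

The constructions are in Appendix B. In terms of the opening example, counts by ward, hospital and region obey the square-root law. Counts by hospital together with counts by age group need not.

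## 4 RELATED WORK

**Closest formal results.** Table 1 compares our bounds with those of Anonymous (2027). Proposition 1(b) realizes a version of that paper's branching example using only counts. On general supports, the comparison is between regular and oblivious decision trees (Ostonov & Moshkov, 2025).

| Support | Supremum gap | Source |
|---|---|---|
| Cartesian | $1$ | Anonymous (2027) |
| $q$ nested quotas | $2q+1$ | Theorem 1 |
| $q$ arbitrary quotas | $2^{q+1}-1$ | Theorem 1 |
| Any number of nested quotas | $\Theta(\sqrt n)$ | Corollary 1 |
| Two crossing families of disjoint quotas | $\Theta(n/\log n)$ | Proposition 1 |
| Arbitrary, with bounded alphabet | $\Theta(n/\log n)$ | Anonymous (2027) |

Table 1: Deterministic gaps for additive verdicts with unit costs.

**Queries under a known total.** One exact global count restricts the labels to a slice of the cube. Dafni et al. (2021) relate complexity measures on such domains, and Byramji (2022) studies the maximum adaptive query complexity of functions on slices. Their results concern general functions. Our bounds use the additive verdict and allow many simultaneous counts.

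**Matroids and uncertainty.** Klimm & Matuschke (2026) characterize coordinate sets that identify an entire matroid basis. A determining set need only identify its verdict. Merino & Soto (2019) describe query sets for minimum-weight bases through vertex covers. There the weights are uncertain and the basis is chosen, whereas here the weights are known and the basis is hidden.

**Exact model comparison.** Kuboyama (2026) studies label certificates and the cost of finding them for selective classifiers, with unconstrained unread labels.

## 5 DISCUSSION AND CONCLUSION

Known counts do make reordering valuable, by an amount that their arrangement controls. Each additional nested quota raises the supremum gap by exactly two, and on a cohort of size $n$ this growth stops at order $\sqrt n$. Crossing quotas recover the full effect of arbitrary coupling.

We have not optimized the constant in Theorem 2. Its proof uses the quota tree, and we do not know whether a quadratic bound holds for the bases of every matroid. Multiclass labels with known class totals are also outside our results.

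## A PROOF OF LEMMA 3

**A narrow set of worlds.** Call a pivotal pair *local* if it lies in two consecutive pieces of a chain. Every two consecutive pieces contain a local pair. So does every non-inert node, because a minimal non-inert node within it has two blocks as children, and these are consecutive in a chain.

Choose a local pair $\{i,j\}$ minimizing $\delta=|w_i-w_j|$. Name its cases so that some worlds $x$ and $x'=x+e_i-e_j$ satisfy $\lambda(x)<\lambda(x')$. Let $P,P'$ be the pieces containing $i,j$.

Let $S$ consist of $i$, $j$ and the cases that an optimal adaptive policy reveals on $x$ or $x'$. The two runs diverge at a common request to $i$ or $j$, so $|S|\le2D$. Define

$$N=\{y\in\Gamma:\ y_S=x_S,\ \ y+e_i-e_j\in\Gamma\}.$$

For $y,y'\in N$, the two runs certify that

$$\lambda(y)=\lambda(x)<\lambda(x')=\lambda(y'+e_i-e_j).$$

Hence $w\cdot y<w\cdot y'+\delta$. In particular, no two members of $N$ differ by a swap of a local pair.

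The set $N$ is defined by integer bounds on the same forest. These differ from the bounds of $\Gamma$ only at leaves in $S$ and at nodes containing exactly one of $i,j$. By Lemma 1, $N$ is the set of bases of a matroid. We use two standard facts.

1. The convex hull of $N$ is the set of real vectors obeying its bounds, because the incidence matrix of a laminar family is totally unimodular (Schrijver, 2003).
2. The cases split into matroid *components*. Each has a constant count on $N$, and any two cases in one component are swapped between some two members of $N$ (Oxley, 2011, Chapter 4).

It follows that no component contains a local pair.

**Loose nodes.** Let $\bar y$ be the average of $N$. Call a node *marked* if it meets $S$. An unmarked non-root node $v$ *can give* if $\bar y(v)>\ell_v$, and *can take* if $\bar y(v)<u_v$. It can always do at least one, and it is *loose* if it can do both. By (1), either ability passes down some path to a leaf.

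Suppose $U$ can give, a disjoint node $U'$ in the same tree can take, and the bounds between them leave room for a small transfer from $U$ to $U'$. Then $\bar y+\varepsilon(e_{a'}-e_a)\in\operatorname{conv}N$ for some $a\in U$, $a'\in U'$ and $\varepsilon>0$. Thus $a,a'$ share a component. Both nodes have nonconstant counts on $N$, so both are loose. We call them *linked*.

An unmarked node that is loose, or has a loose child, lies in one component. This is trivial for leaves. For an internal node, one child can give and the other can take. The children are therefore linked and loose, and induction applies. Such a node contains no local pair and is inert. Consequently, every loose block has a marked parent.

**Loose nodes along a segment.** The marked nodes with exactly one marked child form at most $2|S|$ maximal downward paths, called *segments*. Fix one, $v_1\supset\dots\supset v_k$, and let $U_t$ be the unmarked child of $v_t$. All the $v_t$ contain the same cases of $S$.

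If they contain exactly one of $i,j$, they lie on the tree path between $i$ and $j$. Every $U_t$ that is a block then belongs to $P\cup P'$ or is the sibling of a marked block.

Otherwise, the $v_t$ retain their original bounds. We claim that the loose $U_t$ are consecutive and lie in one component. Suppose $U_s,U_t$ are loose, with $s<t$. Assume that $\bar y(v_{s+1})<u_{v_{s+1}}$. The alternative, $\bar y(v_{s+1})>\ell_{v_{s+1}}$, is symmetric.

Let $p>s$ be the first index such that $U_p$ can take, so $p\le t$. For $s<a<p$, induction and (1) give

$$\bar y(v_{a+1})=\bar y(v_a)-u_{U_a}<u_{v_a}-u_{U_a}\le u_{v_{a+1}}.$$

Thus $v_p$ has room to grow. The node $U_{p-1}$ can give, since it is either $U_s$ or unable to take. It is therefore linked to $U_p$, and both are loose. Minimality of $p$ forces $p=s+1$. Repeating this argument proves the claim.

**Exceptional pieces.** Declare a piece exceptional if it contains a marked block, the sibling of a marked block, or a loose block. The first two conditions account for at most $2|S|$ pieces, including $P$ and $P'$. They also account for all loose blocks on segments of the first kind.

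On a segment of the second kind, the loose blocks that are not siblings of marked blocks are consecutive in a chain. They lie in one component, so they cannot cover two consecutive pieces. Hence they meet at most three pieces. There are at most $2|S|+3\cdot2|S|\le16D$ exceptional pieces in total.

Every other block $Q$ is unmarked and not loose. Its count is therefore $\ell_Q$ throughout $N$, in which case we call it low, or $u_Q$ throughout $N$, in which case we call it high.

**Departures from the extremes.** Suppose some $y\in\Gamma$ has $|S|+3$ low blocks above their lower bounds. Decompose $y-x$ by Lemma 1, and choose a swap entering each of these blocks from outside. The swaps are disjoint, so at least three avoid $S$.

Let $\pi$ be the directed tree path from $j$ to $i$. The *overlap* of a swap is the subpath of $\pi$ that it traverses in the same direction. Each chosen swap ends outside $P\cup P'$. A nonempty overlap must therefore end at the parent of the block of $i$ or the parent of the block of $j$. Among the three swaps, either some $\sigma$ has empty overlap, or the overlap of some $\sigma$ is contained in that of another, $\sigma'$.

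The world $x+\sigma$ agrees with $x$ on $S$. Moreover, $x+\sigma+e_i-e_j$ is feasible. At nodes changed along the overlap, its count equals that of the world $x+\sigma+\sigma'$. At every other node, its count equals that of $x$, $x'$ or $x+\sigma$. Thus $x+\sigma\in N$, although it raises a low block. This contradiction gives the bound $|S|+2\le2D+2$.

For high blocks, use swaps that leave them. Their nonempty overlaps begin at one of the same two nodes, and the argument is unchanged. □

## B LOWER-BOUND CONSTRUCTIONS

*Proof of Theorem 1(b).* An intersection pattern consists of distinct nonempty sets $R_1,\dots,R_r\subseteq[q]$, where $R_a$ indexes the quotas containing stratum $a$. Number them so that $R_b\subsetneq R_a$ implies $b<a$. Fix $m\ge1$, take $H$ sufficiently large, and put $H_0=2^{r+1}H$. Use the following cases.

- Stratum $a$ has one *flag* of weight $2^aH$, $m$ cases of weight $4^a$, $m$ of weight $-4^a$, and $2m$ of weight zero.
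- There are $m$ free *light* cases of weight $1/m$.
- There are $2r+1$ free *selectors*: $t_0$ of weight $H_0$, and $t_a^\pm$ of weight $H_0+2^aH\mp4^a/2$.

Each quota requires its count to equal the number of flags in its set. The verdict is the sign of

$$w\cdot y-H_0-\sum_{a=1}^r2^aH-\frac1{2m}.$$

An adaptive policy first reveals the $3r+1$ flags and selectors. This settles the verdict unless the coefficient of $H$ vanishes. That requires exactly one selector to be on, and leaves two situations.

If $t_0$ is on, every flag is on and all other stratum cases are off. The verdict is positive exactly when a light case is on.

If $t_a^\pm$ is on, flag $a$ alone is off. Each quota in $R_a$ then contains one non-flag positive, and the other quotas contain none. Either there is a single such positive, in stratum $a$, or there is at most one in each stratum $b<a$ and none in the rest. The earlier strata, light cases and last offset contribute at most $(4^a-4)/3+1<4^a/2$ in absolute value. Under $t_a^+$, the verdict is therefore positive exactly when a case of weight $4^a$ is on. Under $t_a^-$, it is negative exactly when a case of weight $-4^a$ is on.

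In each situation $m$ further reveals suffice, so $\mathrm{OPT}_{\rm ad}\le m+3r+1$.

A determining set must contain every light case. In each stratum, every case of weight $\pm4^a$ forms a pivotal pair with every case of weight zero, and meeting all these pairs takes $2m$ cases. Hence $\mathrm{OPT}_{\rm fix}\ge(2r+1)m$. Letting $m\to\infty$ gives the supremum $2r+1$.

For nested quotas, a stratum is identified by its smallest quota set, so $r\le q$, with equality for disjoint sets. For arbitrary quotas, the maximum is $r=2^q-1$. □

*Proof of Proposition 1.* (a) For two binary classifiers compared by accuracy, the weights are proportional to the difference of their predictions, so any weights in $\{-1,0,1\}$ can occur. Take $k$ disjoint groups, each containing exactly one positive. Each group has one case of weight $1$, $m$ of weight $0$ and $m$ of weight $-1$. Use the sign of $w\cdot y-k+\frac32$.

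Reveal the $k$ cases of weight $1$. The verdict is settled unless exactly one is off, and then the $m$ zero-weight cases of its group settle it. So $\mathrm{OPT}_{\rm ad}\le k+m$. Within every group, all pairs with weights $0$ and $-1$ are pivotal, so $\mathrm{OPT}_{\rm fix}\ge km$. Taking $k=m$ gives gap at least $m/2$ on $m(2m+1)$ cases.

(b) Take a complete binary tree of depth $d$. Create a case $p_v$ for each non-root node and a further case $p'_v$ for each non-root internal node. The first family imposes $p_v+p'_v=1$. The second imposes $p'_v+p_{v0}+p_{v1}=1$, together with $p_0+p_1=1$ at the root. Each family has disjoint sets, and the worlds correspond to root-to-leaf paths.

Give left leaves weight $1$, right leaves weight $-1$ and all other cases weight zero, and use the sign verdict. Following the path takes $d$ reveals. Every pair of sibling leaves is pivotal, so $\mathrm{OPT}_{\rm fix}\ge2^{d-1}$, while $n<3\cdot2^d$. Conversely, the fewer than $2^D$ cases queried anywhere in an optimal decision tree are determining, which bounds the gap by $O(n/\log n)$.

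(c) In (a), take $m=1$, so that $n=3k$. Charge $\varepsilon$ for cases of weight $1$ and unit cost for the others. The adaptive cost is at most $1+k\varepsilon$, and every determining set costs at least $k$. Let $\varepsilon\to0$. □
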